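\documentclass[final,3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Spkn}{\mathrm{Sp}(2k,2n)}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{remark}[theorem]{Remark}

\begin{document}
\begin{frontmatter}

\title{Model reduction on the symplectic Stiefel manifold:\\
error bounds without an inf-sup condition and the price of symplecticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Symplectic model reduction restricts a large Hamiltonian system to a symplectic subspace. The subspace is usually chosen to make the symplectic projection error small, which can take twice as many vectors as proper orthogonal decomposition (POD) needs. In this paper, we show that this doubling can be avoided for a large class of nonlinear systems. Suppose that the Hessian of the Hamiltonian is positive definite on a subspace of codimension $\nu$. Then, for every symplectic basis whose span contains $\nu$ fixed vectors, the error of the reduced solution is bounded by orthogonal projection errors. The constant is independent of the dimensions and of the conditioning of the basis. Consequently, one singular value decomposition and one SR decomposition give a canonical reduced model of order $r+\nu$ that is essentially as accurate as the best subspace of dimension $r$. Both the stability condition and the number $\nu$ are shown to be sharp. For semilinear wave and Schr\"odinger equations, $\nu$ is independent of the mesh. In contrast, the global minimizer of the symplectic projection error can lose half of the attainable digits, and it need not exist.
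\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Reduced models of a Hamiltonian system
\begin{equation}\label{eq:FOM}
\dot x=J_{2n}\nabla H(x),\qquad x(0)=x_0,\qquad
J_{2n}=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix},
\end{equation}
are commonly built from points of the \emph{symplectic Stiefel manifold}
\[
\Spkn=\{X\in\R^{2n\times 2k}\;:\;X^TJ_{2n}X=J_{2k}\}.
\]
Each such $X$ gives an approximation $x\approx X\tilde x$, where $\tilde x$ solves the \emph{reduced-order model} (ROM)
\begin{equation}\label{eq:ROM}
\dot{\tilde x}=J_{2k}\nabla\tilde H(\tilde x),\qquad \tilde H(\tilde x)=H(X\tilde x).
\end{equation}
The \emph{proper symplectic decomposition} (PSD) of Peng and Mohseni \cite{PM16} chooses $X$ from a matrix $A$ of snapshots by solving
\begin{equation}\label{eq:PSD}
\min_{X\in\Spkn}f(X):=\|A-XX^+A\|_F^2,\qquad X^+=J_{2k}^TX^TJ_{2n}.
\end{equation}

Problem \eqref{eq:PSD} has been solved for bases with orthonormal columns \cite{PM16,BBH19} and for a class of periodic linear systems \cite{BGH22}. Greedy and randomized constructions of orthonormal symplectic bases are analyzed in \cite{AH17,HBHRF24}. Gao, Son and Stykel \cite{GSS22} attacked the full problem by Riemannian optimization with a retraction based on the SR decomposition. They left open whether a minimizer exists and how a decrease of $f$ is related to the error of the ROM. Behind both points lies the question for which \eqref{eq:PSD} is a surrogate: how accurate can a model \eqref{eq:ROM} of given order be, and which basis achieves this accuracy?

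The benchmark is the best subspace of the same dimension, that is, the POD space or an optimal space for the Kolmogorov width. Such a space $\mathcal U$ may be almost isotropic. The inf-sup constant of the symplectic form on $\mathcal U$ is then tiny, the projector $XX^+$ is huge, and the usual error analysis gives nothing. Passing to $\mathcal U+J_{2n}\mathcal U$ repairs this, but it can double the dimension and so halve an exponential rate of convergence.

The closest earlier work is that of Gruber and Tezaur \cite{GT24}. They use \eqref{eq:ROM}, in noncanonical coordinates, on an ordinary POD space and report good numerical results. Their error bound \cite[Theorem~4.1]{GT24} contains a term measuring the deviation of the basis from canonical form, and this term is unbounded as the space degenerates. Egger \cite{Egg18} proves energy identities for the same Galerkin form on arbitrary subspaces, but no error estimates. The bounds for related schemes in \cite{GWW17,CBG16} involve the approximation error of $\nabla H(x)$ in addition to that of $x$.

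In this paper, we show that the inf-sup condition can be dropped. Theorem~\ref{th:main} bounds the error of a nonlinear ROM by orthogonal projection errors, in continuous and in discrete time. It only requires the Hessian of $H$ to be positive in those directions in which the symplectic form degenerates. Theorem~\ref{th:dichotomy} shows that such a definiteness condition is also necessary.

The condition can be enforced by adding $\nu$ fixed vectors to the basis, where $\nu$ is a Morse index of $H$ along the solutions. For an analytic family of solutions with Kolmogorov widths $d_r$, the least worst-case error $E_k$ of all models \eqref{eq:ROM} then satisfies
\begin{equation}\label{eq:headline}
d_{2k}\;\le\;E_k\;\le\;C\,d_{2k-\nu}\log^4(1/d_{2k-\nu})
\end{equation}
once $d_{2k-\nu}$ is small; see Theorem~\ref{th:width}. By Theorem~\ref{th:sharp}, the shift $\nu$ cannot be reduced. The price of symplecticity is therefore an additive $\nu$ in the dimension. Given snapshots, a quasi-optimal basis is the SR factor of an augmented POD basis (Theorem~\ref{th:POD}).

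We also answer the two questions of \cite{GSS22}. The global minimizer of \eqref{eq:PSD} can have error at least $2^{-n}$ where the POD-based basis of the same size has error $O(n^24^{-n})$ (Theorem~\ref{th:PSD}). Conversely, the infimum of $f$ can be zero and unattained while all ROM errors stay bounded away from zero (Proposition~\ref{prop:nomin}).

Our main tool is the relative energy, which goes back to Dafermos \cite{Daf79}. The stability condition resembles the ellipticity on the kernel in Brezzi's theory of saddle point problems \cite{Bre74}. Controlling arbitrarily fast oscillations by a definite energy is familiar from strongly constrained motion \cite{RU57}.

The rest of the paper proceeds as follows. Section~\ref{sec:prelim} collects the facts on reduced systems that we need. Section~\ref{sec:error} contains the error bound and its converse. The reduced bases are constructed and analyzed in Section~\ref{sec:bases}. Section~\ref{sec:appl} treats semilinear equations and problem \eqref{eq:PSD}, and Section~\ref{sec:concl} concludes.

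\textbf{Notation.}
We write $J=J_{2n}$ and assume $H\in C^3(\R^{2n})$. A symmetric positive-definite matrix $M$ is fixed, and $\ip{v}{w}=v^TMw$. The corresponding vector and operator norms are denoted by $\|\cdot\|$, whereas $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the Euclidean, spectral and Frobenius norms. For a subspace $\V$, the $M$-orthogonal projector onto $\V$ is $\Pi$, and $\Pi^\perp=I-\Pi$. Subspaces converge if their projectors do. Finally, $\Var\zeta$ is the total variation of a function $\zeta$ on $[0,T]$ in the norm $\|\cdot\|$.

\section{Reduced Hamiltonian systems on symplectic subspaces}\label{sec:prelim}

\subsection{Galerkin form}

Let
\[
K=M^{-1}J^T,\qquad g(y)=M^{-1}\nabla H(y),\qquad S(y)=M^{-1}\nabla^2H(y).
\]
Since $\ip{Kv}{w}=v^TJw$, the operator $K$ is skew-adjoint, and $S(y)$ is self-adjoint. Let $X\in\Spkn$, $\V=\im(X)$ and $u=X\tilde x$. Because $X^TJ^TX=J_{2k}^{-1}$, equations \eqref{eq:FOM} and \eqref{eq:ROM} are equivalent to
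\begin{equation}\label{eq:galerkin}
K\dot x-g(x)=0,\qquad \Pi\bigl(K\dot u-g(u)\bigr)=0,\quad u(t)\in\V,
\end{equation}
respectively; cf.\ \cite{Egg18,GT24}. In particular, the ROM depends on $X$ only through $\V$. We define the seminorm
\[
[v]_\V=\|\Pi Kv\|=\max\{v^TJw\;:\;w\in\V,\ \|w\|\le1\},\qquad v\in\R^{2n}.
\]
Its minimum on the unit sphere of $\V$ is the \emph{inf-sup constant} of $\V$. A subspace is \emph{symplectic} if this constant is positive.

\subsection{Time integration}

Let $t_j=jh$ and $T=sh$. The average vector field method \cite{MQR99} for \eqref{eq:FOM} is
\[
x_{j+1}=x_j+hJ\int_0^1\nabla H\bigl((1-\theta)x_j+\theta x_{j+1}\bigr)\dd\theta .
\]
It conserves $H$, and for quadratic $H$ it is the Crank--Nicolson method. We apply it to \eqref{eq:ROM} as well and identify the sequences $x_j$ and $u_j$ with their piecewise linear interpolants. As in \cite{Egg18}, the two schemes then read
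\begin{equation}\label{eq:AVF}
\int_{t_j}^{t_{j+1}}\bigl(K\dot x-g(x)\bigr)\dd t=0,\qquad
\int_{t_j}^{t_{j+1}}\Pi\bigl(K\dot u-g(u)\bigr)\dd t=0 .
\end{equation}
A full or reduced \emph{trajectory with step $h$} is a solution on $[0,T]$ of \eqref{eq:AVF} if $h>0$, and of \eqref{eq:galerkin} if $h=0$. The \emph{grid points} are the $t_j$ if $h>0$, and all $t\in[0,T]$ if $h=0$.

\subsection{SR decomposition}

Let $P_{2k}$ be the perfect shuffle permutation matrix. By \cite[Theorem~3.1]{GSS22}, a matrix $Y\in\R^{2n\times2k}$ of full rank has an \emph{SR decomposition} $Y=XR$, with $X\in\Spkn$ and $P_{2k}RP_{2k}^T$ upper triangular, if and only if the leading principal minors of even order of $P_{2k}Y^TJYP_{2k}^T$ are nonzero. These minors are polynomials in $Y$ that do not vanish on $\Spkn$. Hence almost every $Y$ has an SR decomposition. In particular, every subspace of dimension $2k$ is a limit of symplectic subspaces.

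\section{Error bounds without an inf-sup condition}\label{sec:error}

\subsection{The main estimate}

We collect the bounds on the data in one constant.

\begin{definition}
Let $\Lambda\ge1$. A trajectory $x$ is \emph{$\Lambda$-regular} if $T\le\Lambda$, $\|K\|\le\Lambda$, $\|\dot x\|\le\Lambda$, and
\[
\|S(y)\|\le\Lambda,\qquad \|S(y)-S(y')\|\le\Lambda\|y-y'\|
\]
for all $t\in[0,T]$ and all $y,y'$ in the closed unit ball around $x(t)$.
\end{definition}

No bound on $K^{-1}$ is required, so the system may be arbitrarily stiff. In place of the inf-sup condition, we assume that for some $\alpha>0$ and $\beta\ge0$,
\begin{equation}\label{eq:stab}
\ip{S(x(t))v}{v}+\beta\,[v]_\V^2\;\ge\;\alpha\|v\|^2
\qquad\text{for all }v\in\V,\ t\in[0,T].
\end{equation}
If the inf-sup constant is at least $\gamma>0$, then \eqref{eq:stab} holds with $\beta=(\Lambda+\alpha)/\gamma^2$. If $H$ is strongly convex, then it holds with $\beta=0$ on every subspace.

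\begin{theorem}\label{th:main}
There are $C,\varepsilon_0>0$ and $h_0\in(0,1]$, depending only on $\Lambda$, $\alpha$ and $\beta$, with the following property. Let $x$ be a $\Lambda$-regular trajectory with step $0\le h\le h_0$. Let $X\in\Spkn$ be such that $\V=\im(X)$ satisfies \eqref{eq:stab}, let $u_0\in\V$, and suppose that
\begin{equation}\label{eq:eps}
\varepsilon:=\|u_0-x_0\|+\|\Pi^\perp\dot x(0)\|+\Var(\Pi^\perp\dot x)\le\varepsilon_0 .
\end{equation}
Then there is a reduced trajectory $u$ with step $h$ and $u(0)=u_0$ such that
\[
\max_{0\le t\le T}\|u(t)-x(t)\|\le C\varepsilon .
\]
It is the only reduced trajectory from $u_0$ that stays within the distance $\varrho=\min\{1,\alpha/(2\Lambda)\}$ of $x$.
\end{theorem}

\begin{proof}
The letter $c$ denotes constants that depend only on $\Lambda$, $\alpha$ and $\beta$. Put $\zeta=\Pi^\perp\dot x$, so that $\|\zeta\|\le\varepsilon$ on $[0,T]$. Let $\bar S$ be any average of operators $S(y)$ over points $y$ within the distance $\varrho$ of the trajectory. Then $\|\bar S\|\le\Lambda$, and the choice of $\varrho$ gives
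\begin{equation}\label{eq:stab2}
\ip{\bar Sv}{v}+\beta[v]_\V^2\ge\tfrac{\alpha}{2}\|v\|^2,\qquad v\in\V .
\end{equation}

\emph{Step 1: a priori bound.}
Suppose that $u$ exists up to a grid point $t_*$ and that $w=u-x$ satisfies $\|w\|\le\varrho$ on $[0,t_*]$. Set
\[
W(t)=\max_{0\le\tau\le t}\|w(\tau)\|,\qquad \delta=g(u)-g(x).
\]
Then $\|\delta\|\le\Lambda\|w\|$ and $\|\delta-S(x)w\|\le\Lambda\|w\|^2/2$. Since $\Pi^\perp\dot w=-\zeta$, we also have $\|\Pi^\perp w\|\le c\varepsilon$.

Let $t\le t_*$ be a grid point. Subtracting the full equation from the reduced one in \eqref{eq:galerkin} or \eqref{eq:AVF} gives $\Pi Kw(t)=\Pi Kw(0)+\int_0^t\Pi\delta\dd\tau$. Hence
\begin{equation}\label{eq:slow}
[w(t)]_\V^2\le c\Bigl(\varepsilon^2+\int_0^tW^2\dd\tau\Bigr).
\end{equation}

The function $\dot w+\zeta=\dot u-\Pi\dot x$ takes values in $\V$, and for $h>0$ it is constant on each step. We may therefore test the same difference of equations with it, which yields $\int_0^t\ip{K\dot w-\delta}{\dot w+\zeta}\dd\tau=0$. As $\ip{K\dot w}{\dot w}=0$, this means that
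\begin{equation}\label{eq:tested}
\int_0^t\ip{\delta}{\dot w}\dd\tau=\int_0^t\ip{K\dot w}{\zeta}\dd\tau-\int_0^t\ip{\delta}{\zeta}\dd\tau .
\end{equation}
We have no bound on $\dot w$, so we move the derivative to $\zeta$:
\[
\int_0^t\ip{K\dot w}{\zeta}\dd\tau=\ip{Kw(t)}{\zeta(t-)}-\ip{Kw(0)}{\zeta(0)}-\int_{(0,t)}\ip{Kw}{\mathrm d\zeta}.
\]
For $h>0$, the last integral is the sum over the jumps of $\zeta$. By \eqref{eq:eps}, the right-hand side of \eqref{eq:tested} is thus at most $c\varepsilon W(t)$.

Now consider the relative energy $\Psi=H(u)-H(x)-\ip{g(x)}{w}$. It satisfies $|\Psi(0)|\le c\varepsilon^2$ and
\[
\dot\Psi=\ip{\delta}{\dot w}+\ip{\delta-S(x)w}{\dot x}.
\]
Integration gives
\begin{equation}\label{eq:rel}
\Psi(t)\le c\Bigl(\varepsilon^2+\varepsilon W(t)+\int_0^tW^2\dd\tau\Bigr).
\end{equation}

By Taylor's formula, $2\Psi=\ip{\bar Sw}{w}$ with $\bar S=2\int_0^1(1-\theta)S(x+\theta w)\dd\theta$. The quadratic form on the left of \eqref{eq:stab2} is bounded by $\Lambda+\beta\Lambda^2$ on the unit ball of $\R^{2n}$. Splitting $w=\Pi w+\Pi^\perp w$ and using \eqref{eq:stab2} and Young's inequality, we obtain
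\[
2\Psi+\beta[w]_\V^2\ge\tfrac{\alpha}{2}\|\Pi w\|^2-c\varepsilon\|\Pi w\|-c\varepsilon^2
\ge\tfrac{\alpha}{4}\|w\|^2-c\varepsilon^2 .
\]
Together with \eqref{eq:slow} and \eqref{eq:rel}, this shows that
\[
\|w(t)\|^2\le c\Bigl(\varepsilon^2+\varepsilon W(t)+\int_0^tW^2\dd\tau\Bigr)
\]
at every grid point $t\le t_*$. The right-hand side is nondecreasing, and the maximum that defines $W(t)$ is attained at a grid point. So we may replace $\|w(t)\|$ by $W(t)$ and absorb the term $\varepsilon W(t)$. This gives $W(t)^2\le c_1(\varepsilon^2+\int_0^tW^2\dd\tau)$ with some $c_1=c_1(\Lambda,\alpha,\beta)\ge1$.

For $h=0$, we apply Gronwall's lemma. For $0<h\le1/(2c_1)$, we bound the integral up to $t_j$ by $h\sum_{i=1}^jW(t_i)^2$, absorb the last term, and apply the discrete Gronwall lemma. In both cases,
\begin{equation}\label{eq:apriori}
W(t_*)\le C\varepsilon,\qquad C^2=2c_1\exp(2c_1\Lambda).
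\end{equation}

\emph{Step 2: existence for $h=0$.}
The right-hand side of \eqref{eq:ROM} is locally Lipschitz. If $C\varepsilon_0<\varrho$, then by \eqref{eq:apriori} the error of the unique maximal solution never reaches $\varrho$. Hence this solution exists on $[0,T]$ and satisfies the bound.

\emph{Step 3: existence for $h>0$.}
Suppose that $u$ has been constructed on $[0,t_j]$ with $W(t_j)\le C\varepsilon\le\varrho$. We seek $u_{j+1}$ as a zero of
\[
F(v)=\Pi\Bigl(\int_0^1g\bigl((1-\theta)u_j+\theta v\bigr)\dd\theta-\frac1hK(v-u_j)\Bigr)
\]
in the convex set $\mathcal B=\{v\in\V:\|v-x_{j+1}\|\le\varrho\}$. For $v\in\mathcal B$, we have $\mathrm DF(v)a=\Pi(\frac12\bar Sa-\frac1hKa)$ with an average $\bar S$ as in \eqref{eq:stab2}. Define $B=I-\frac{\beta h}{2}\Pi K$ on $\V$. This operator is invertible, because $\Pi K$ is skew-adjoint on $\V$. If $2\beta\Lambda^2h\le\alpha$, then
\begin{equation}\label{eq:monotone}
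\ip{\mathrm DF(v)a}{Ba}=\frac12\ip{\bar Sa}{a}+\frac\beta2[a]_\V^2-\frac{\beta h}{4}\ip{\bar Sa}{\Pi Ka}\ge\frac\alpha8\|a\|^2,\qquad a\in\V .
\end{equation}
Thus $B^*F$ is strongly monotone on $\mathcal B$, and $F$ has at most one zero there.

Let $\zeta_j$ be the value of $\zeta$ on $(t_j,t_{j+1})$ and put $v_*=u_j+\Pi(x_{j+1}-x_j)$. Then $v_*-x_{j+1}=w(t_j)-h\zeta_j$ has norm at most $c\varepsilon$. By the first equation in \eqref{eq:AVF},
\[
F(v_*)=\Pi\int_0^1\Bigl(g\bigl((1-\theta)u_j+\theta v_*\bigr)-g\bigl(x(t_j+\theta h)\bigr)\Bigr)\dd\theta+\Pi K\zeta_j ,
\]
so $\|F(v_*)\|\le c\varepsilon$. For small $\varepsilon_0$, the ball of radius $\varrho/2$ around $v_*$ in $\V$ lies in $\mathcal B$, and on its boundary
\[
\ip{B^*F(v)}{v-v_*}\ge\alpha\varrho^2/32-c\varepsilon\varrho>0 .
\]
By Brouwer's theorem, $F$ has a zero $u_{j+1}$ in this ball. By convexity, $\|w\|\le\varrho$ on $[0,t_{j+1}]$. Step 1 now gives $W(t_{j+1})\le C\varepsilon$, which completes the induction.
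\end{proof}

\begin{remark}
The initial value matters. The customary choice $u_0=XX^+x_0$ may be far from $x_0$, so we use $u_0=\Pi x_0$. The two agree if $x_0\in\V$.
\end{remark}

\begin{remark}
A nearly isotropic subspace can give the ROM arbitrarily high frequencies. They do not restrict the step size, since $h_0$ is independent of $X$. Moreover, \eqref{eq:monotone} gives $\|\mathrm DF^{-1}\|\le c$. In an $M$-orthonormal basis of $\V$, the Jacobian of each step therefore has condition number $O(1/h)$, uniformly in $X$.
\end{remark}

\subsection{Necessity of the stability condition}

Let $x$ solve \eqref{eq:FOM} on $[0,T]$, and let $\V_0$ be a subspace of even dimension that contains all $x(t)$. We do not assume that $\V_0$ is symplectic, and we denote its \emph{radical} by
\[
\mathcal N=\{v\in\V_0:[v]_{\V_0}=0\}.
\]
We call $\V_0$ \emph{stable} if the following holds. Whenever symplectic subspaces $\V_i$ converge to $\V_0$ and $u_i(0)\in\V_i$ converge to $x_0$, the reduced solutions $u_i$ of \eqref{eq:galerkin} exist on $[0,T]$ for large $i$ and converge uniformly to $x$.

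\begin{theorem}\label{th:dichotomy}
Assume that the form $\nabla^2H(x(t))$ is nondegenerate on $\mathcal N$ for all $t\in[0,T]$. Then $\V_0$ is stable if and only if $\nabla^2H(x_0)$ is positive or negative definite on $\mathcal N$.
\end{theorem}

\begin{proof}
By nondegeneracy, the signature on $\mathcal N$ does not depend on $t$. Suppose that the form is positive definite; this includes the case $\mathcal N=\{0\}$. On the compact set of pairs $(t,v)$ with $v$ in the unit sphere of $\V_0$, the function $\ip{S(x(t))v}{v}$ is positive wherever $[v]_{\V_0}$ vanishes. Hence $\V_0$ satisfies \eqref{eq:stab} for some $\alpha$ and $\beta$. By continuity, all nearby subspaces satisfy it with $\alpha/2$ and $\beta$. The quantity \eqref{eq:eps} tends to zero along the sequence, so Theorem~\ref{th:main} gives stability. In the negative definite case, we replace $(H,K)$ by $(-H,-K)$. This changes neither \eqref{eq:galerkin} nor the proof of Theorem~\ref{th:main}.

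Now let the form be indefinite. The dimension of $\mathcal N$ is even, because $\V_0/\mathcal N$ is symplectic. Choose a basis $Y_0=[Y',Y'']$ of $\V_0$ such that $Y'$ spans $\mathcal N$ and
\[
(Y')^T\nabla^2H(x_0)Y'=\diag(1,-1,\pm1,\dots,\pm1).
\]
Then $Y_0^TJ^TY_0=\diag(0,\varOmega)$ with a nonsingular, possibly empty, block $\varOmega$. Since $Y_0^TJ^T$ has full row rank, the map $Y\mapsto Y^TJ^TY$ into the skew-symmetric matrices is a submersion at $Y_0$. For small $\kappa>0$, there are therefore matrices $Y_\kappa\to Y_0$ with
\[
Y_\kappa^TJ^TY_\kappa=\diag(\kappa\hat J^T,\varOmega),\qquad \hat J=\diag(J_2,\dots,J_2).
\]
The subspace $\im(Y_\kappa)$ is symplectic. With $u=Y_\kappa z$, its ROM is
\[
\kappa\dot z=\diag(\hat J,\kappa\varOmega^{-1})\,Y_\kappa^T\nabla H(Y_\kappa z).
\]
The difference $b$ of two solutions satisfies a linear equation $\kappa\dot b=L(t)b$. Suppose that both reduced solutions are within a distance $\eta$ of $x_0$. As $\kappa$ and $\eta$ tend to zero, $L(t)$ then tends uniformly to
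\[
L_0=\diag(\hat J,0)\,Y_0^T\nabla^2H(x_0)Y_0 .
\]
This block triangular matrix has its spectrum in $\{0,\pm1,\pm\mathrm i\}$, and $L_0b_0=b_0$ for some real $b_0\ne0$.

If a real matrix $L$ has no eigenvalue on the imaginary axis, then $GL+L^TG$ is positive definite for some real symmetric $G$ \cite{OS62}. Applying this to $L_0-\frac12I$, we find $G$ with $GL_0+L_0^TG-G\succ0$. Testing with $b_0$ shows that $b_0^TGb_0>0$. Fix $\eta$ so small that $GL(t)+L(t)^TG-G\succ0$ in the situation above for all small $\kappa$. Then
\[
\kappa\frac{\mathrm d}{\mathrm dt}\,b^TGb\ge b^TGb .
\]

Choose $\tau\in(0,T]$ with $\|x(t)-x_0\|\le\eta/2$ on $[0,\tau]$. Write $x_0=Y_0z_0$ and take the two initial values $z_0$ and $z_0+\kappa b_0$. If $\V_0$ were stable, both reduced solutions would stay within $\eta$ of $x_0$ on $[0,\tau]$ for small $\kappa$, and $b(\tau)$ would be bounded. But then
\[
b(\tau)^TGb(\tau)\ge\kappa^2\exp(\tau/\kappa)\,b_0^TGb_0\to\infty\qquad(\kappa\to0),
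\]
which is a contradiction.
\end{proof}

\section{SR decomposition-based reduced bases}\label{sec:bases}

\subsection{Construction}

Condition \eqref{eq:stab} can be enforced by vectors that do not depend on the rest of the basis.

\begin{definition}
The Hamiltonian has \emph{index at most $\nu$} on a set $\mathcal F\subset\R^{2n}$ if there are $\alpha>0$ and $Z\in\R^{2n\times\nu}$ such that
\begin{equation}\label{eq:garding}
v^T\nabla^2H(y)v+|Z^TJv|^2\ge\alpha\|v\|^2\qquad\text{for all }v\in\R^{2n},\ y\in\mathcal F .
\end{equation}
In this case, we put $\beta=\|M^{1/2}Z\|_2^2$, with $\beta=0$ if $\nu=0$.
\end{definition}

For compact $\mathcal F$, the least such $\nu$ is the least codimension of a subspace on which all the Hessians are positive definite. For a nondegenerate quadratic Hamiltonian, it is the Morse index.

\begin{lemma}\label{lem:enrich}
Let \eqref{eq:garding} hold along a $\Lambda$-regular trajectory, and let $\Pi_0$ be the projector onto a subspace $\V_0\supset\im(Z)$. Then every subspace $\V$ with $6\beta\Lambda^2\|\Pi-\Pi_0\|\le\alpha$ satisfies \eqref{eq:stab} with the constants $\alpha/2$ and $\beta$.
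\end{lemma}

\begin{proof}
If $|a|=1$, then $z=Za$ satisfies $\|z\|\le\sqrt\beta$ and $z=\Pi z+(\Pi_0-\Pi)z$. Maximizing $v^TJz=\ip{Kv}{z}$ over $a$ gives
\[
|Z^TJv|\le\sqrt\beta\,\bigl([v]_\V+\Lambda\|\Pi-\Pi_0\|\,\|v\|\bigr).
\]
Since $[v]_\V\le\Lambda\|v\|$ and $\|\Pi-\Pi_0\|\le1$, it follows that $|Z^TJv|^2\le\beta[v]_\V^2+3\beta\Lambda^2\|\Pi-\Pi_0\|\,\|v\|^2$. It remains to insert this into \eqref{eq:garding}.
\end{proof}

The lemma leads to Algorithm~\ref{alg:PODSR}. The perturbation in its third step is needed only for exceptional matrices $Y$. It may be as small as we like, since none of our constants depends on it.

\begin{algorithm}[htbp]
\caption{POD--SR basis}\label{alg:PODSR}
\begin{algorithmic}[1]
\REQUIRE A data matrix $A$, a matrix $Z$ as in \eqref{eq:garding}, and $k\le n$ with $r=2k-\nu\ge0$.
\ENSURE $X\in\Spkn$.
\STATE Compute $r$ leading left singular vectors $\hat U$ of $M^{1/2}A$ and set $U=M^{-1/2}\hat U$.
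\STATE Choose $Y\in\R^{2n\times2k}$ of full rank with $\im(Y)\supset\im([Z,\,U])$.
\STATE If $Y$ has no SR decomposition, replace it by a sufficiently close matrix that has one.
\STATE Compute the SR decomposition $Y=XR$.
\end{algorithmic}
\end{algorithm}

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $M^{1/2}A$, and let $\tau_r(A)=(\sum_{i>r}\sigma_i^2)^{1/2}$ be the POD error. The second part of the next theorem uses difference quotients as snapshots, an idea of Kunisch and Volkwein \cite{KV01}.

\begin{theorem}\label{th:POD}
There are $C,\varepsilon_0,h_0>0$, depending only on $\Lambda$, $\alpha$ and $\beta$, with the following property. Let $x_0,\dots,x_s$ be a $\Lambda$-regular trajectory with step $0<h\le h_0$ along which \eqref{eq:garding} holds. Let $X$ be computed by Algorithm~\textup{\ref{alg:PODSR}}, and let $u_0=\Pi x_0$.
\begin{enumerate}
\item[\textup{(a)}] If $A=[x_0,\dots,x_s]$, then
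\[
\max_j\|u_j-x_j\|\le Ch^{-2}\,\tau_r(A)/\sqrt{s+1}.
\]
Every sequence in a subspace of dimension $r$ has a maximal error of at least $\tau_r(A)/\sqrt{s+1}$.
\item[\textup{(b)}] If $A=[x_0,\,v_0,\,\sqrt s\,(v_1-v_0),\dots,\sqrt s\,(v_{s-1}-v_{s-2})]$ with $v_j=(x_{j+1}-x_j)/h$, then
\[
\max_j\|u_j-x_j\|\le C\,\tau_r(A).
\]
\end{enumerate}
Each upper bound is valid if its right-hand side is less than $\varepsilon_0$. If step~\textup{3} perturbs $Y$, it holds up to an additive term that tends to zero with the perturbation.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:enrich} and Theorem~\ref{th:main}, we only need to estimate
\[
\varepsilon=\|\Pi^\perp x_0\|+\|\Pi^\perp v_0\|+\sum_{j=1}^{s-1}\|\Pi^\perp(v_j-v_{j-1})\| .
\]
This is continuous in $\Pi$, so it suffices to consider the unperturbed space. That space contains $\im(U)$, whence $\|M^{1/2}\Pi^\perp A\|_F\le\tau_r(A)$. In case (b), the Cauchy--Schwarz inequality gives $\varepsilon\le\sqrt3\,\tau_r(A)$. In case (a), we use $h\le1$ and $(s+1)h\le2\Lambda$ to get
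\begin{equation}\label{eq:inverse}
\varepsilon\le\frac4h\sum_{j=0}^s\|\Pi^\perp x_j\|
\le\frac{8\Lambda}{h^2}\Bigl(\frac1{s+1}\sum_{j=0}^s\|\Pi^\perp x_j\|^2\Bigr)^{1/2}.
\end{equation}
The lower bound in (a) is the Eckart--Young theorem.
\end{proof}

\subsection{Optimality}

Consider a family of $\Lambda$-regular trajectories $x^\mu$ on $[0,T]$ with a common step $h$. The Hamiltonian may depend on $\mu$. We assume that \eqref{eq:garding} holds along all trajectories with the same $Z$ and $\alpha$, and that the set $\mathcal F$ of all states $x^\mu(t)$ is bounded. The Kolmogorov widths and the best error of symplectic model reduction are
\[
d_r=\inf_{\dim(\mathcal U)=r}\ \sup_{y\in\mathcal F}\ \dist(y,\mathcal U),\qquad
E_k=\inf\ \sup_\mu\ \max_{0\le t\le T}\|u^\mu(t)-x^\mu(t)\| .
\]
The second infimum is taken over all $X\in\Spkn$ and all reduced trajectories $u^\mu$ with $u^\mu(0)=\Pi x^\mu(0)$. Clearly, $E_k\ge d_{2k}$.

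\begin{theorem}\label{th:width}
Let $\nu\le2k\le2n$ and $d=d_{2k-\nu}$.
\begin{enumerate}
\item[\textup{(a)}] If $0<h\le h_0$ and $h^{-2}d<\varepsilon_0$, then $E_k\le Ch^{-2}d$.
\item[\textup{(b)}] Let $h=0$. Suppose that each $x^\mu$ extends holomorphically, with norm at most $\Lambda$, to the Bernstein ellipse of $[0,T]$ with parameter $\rho>1$. If $d<\varepsilon_0$, then $E_k\le Cd\log^4(1/d)$, where the right-hand side is zero for $d=0$.
\end{enumerate}
The positive constants $C$, $\varepsilon_0$ and $h_0$ depend only on $\Lambda$, $\alpha$ and $\beta$, and in \textup{(b)} also on $\rho$ and $T$.
\end{theorem}

\begin{proof}
Let $d'>d$. Choose $\mathcal U$ of dimension $2k-\nu$ with $\sup_{y\in\mathcal F}\dist(y,\mathcal U)<d'$, and a subspace $\V_0\supset\mathcal U+\im(Z)$ of dimension $2k$. Take a symplectic subspace $\V$ so close to $\V_0$ that Lemma~\ref{lem:enrich} applies and $\|\Pi^\perp y\|\le d'$ on $\mathcal F$. In case (a), inequality \eqref{eq:inverse} gives $\varepsilon\le8\Lambda h^{-2}d'$ for every $\mu$.

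In case (b), we expand $\Pi^\perp x^\mu(t)=\sum_{j\ge0}a_j\mathrm T_j(2t/T-1)$ in Chebyshev polynomials. The integral formula for the coefficients gives $\|a_j\|\le2d'$. Analyticity gives $\|a_j\|\le2\Lambda\rho^{-j}$, by \cite[Theorem~8.1]{Tre13} applied to inner products with unit vectors. On $[-1,1]$, the polynomial $\mathrm T_j'$ is bounded by $j^2$ and has at most $j$ monotone pieces, so its variation is at most $2j^3$. Therefore
\[
\varepsilon\le d'+\frac{12}{T}\sum_{j\ge1}j^3\min\{d',\Lambda\rho^{-j}\}\le Cd'\log^4(1/d')
\]
for $d'\le1/2$, where the sum is split at $j=\log_\rho(\Lambda/d')$. In both cases, we apply Theorem~\ref{th:main} and let $d'\to d$.
\end{proof}

This proves \eqref{eq:headline}. In particular, if $d_r=\exp(-(\gamma+o(1))r)$ with $\gamma>0$ in case (b), then $E_k=\exp(-(\gamma+o(1))2k)$. Symplectic model reduction thus attains the full exponential rate of the widths.

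The shift $\nu$ cannot be reduced, not even by reduced Hamiltonians that do not come from a projection.

\begin{theorem}\label{th:sharp}
Let $1\le\nu\le r$ and $r+\nu=2m\le2n$. There are a nondegenerate quadratic Hamiltonian of Morse index $\nu$ and a solution $x$ of \eqref{eq:FOM} such that $d_r=0$ and
\[
E_k=0\quad\text{if and only if}\quad 2k\ge r+\nu .
\]
Moreover, if $2k<r+\nu$, then $x$ is not a uniform limit on $[0,T]$ of curves $Y\exp(tJ_{2k}B)z$ with $Y\in\R^{2n\times2k}$, $B=B^T$ and $z\in\R^{2k}$.
\end{theorem}

\begin{proof}
Let
\begin{equation}\label{eq:saddle}
H(q,p)=\frac12\sum_{j\le\nu}(p_j^2-j^2q_j^2)+\frac12\sum_{j>\nu}(p_j^2+j^2q_j^2).
\end{equation}
Take $q_j=\exp(jt)$ for $j\le\nu$, $q_j=\cos(jt)$ for $\nu<j\le m$, $q_j=0$ for $j>m$, and $p=\dot q$. This solution spans a space of dimension $\nu+2(m-\nu)=r$. For $k\ge m$, the ROM on the first $k$ canonical pairs reproduces it exactly.

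Conversely, suppose that curves $u_i=Y_i\exp(tJ_{2k}B_i)z_i$ converge uniformly to $x$. All reduced solutions of order $2k$ have this form. Let $\chi_i$ be the characteristic polynomial of $J_{2k}B_i$, scaled to have a unit coefficient vector. It is even, because $J_{2k}B_i$ is a Hamiltonian matrix, and $\chi_i(\mathrm d/\mathrm dt)u_i=0$. A subsequence of the $\chi_i$ converges to a nonzero even polynomial $\chi$ of degree at most $2k$. Passing to the limit in the sense of distributions gives $\chi(\mathrm d/\mathrm dt)x=0$ on $(0,T)$. Hence $\chi(j)=0$ for $j\le\nu$, and $\chi(\pm\mathrm ij)=0$ for $\nu<j\le m$. Since $\chi$ is even, it has at least $2m$ distinct zeros. Thus $2k\ge2m$.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Semilinear wave and Schr\"odinger equations}\label{ssec:pde}

Consider the equations
\[
z_{tt}=z_{\xi\xi}-\phi'(z),\qquad \mathrm iz_t=-z_{\xi\xi}-\gamma|z|^2z
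\]
on an interval of length $\ell$ with periodic or homogeneous Dirichlet boundary conditions. Here $\phi\in C^3(\R)$ and $\gamma\in\R$. They include the linear wave, sine-Gordon and Schr\"odinger equations considered in \cite{GSS22}.

We replace $\partial_{\xi\xi}$ by the three-point difference matrix $D_{\xi\xi}$ with mesh width $h_\xi$. Scaling the nodal values by $\sqrt{h_\xi}$ gives a system \eqref{eq:FOM}. We set
\[
\begin{array}{lll}
M=\diag(I-D_{\xi\xi},\,I), & N=\diag(I,0) & \text{for the wave equation},\\[1mm]
M=\diag(I-D_{\xi\xi},\,I-D_{\xi\xi}), & N=I & \text{for the Schr\"odinger equation}.
\end{array}
\]

\begin{proposition}
Consider trajectories for which $T$, $\|x\|$ and $\|\dot x\|$ are bounded independently of the mesh. They are $\Lambda$-regular and satisfy \eqref{eq:garding} with $\alpha=1/2$, where $\Lambda$, $\beta$ and $\nu$ are bounded independently of the mesh.
\end{proposition}

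\begin{proof}
Since $M\succeq I$, we have $\|K\|\le1$. The matrix $\nabla^2H(y)-M$ acts node by node on $\im(N)$ and vanishes on $\ker(N)$. Its entries are fixed $C^1$ functions of the nodal values of $z$. By the discrete Sobolev inequality, these values are bounded by a mesh-independent multiple of $\|y\|$. This gives the required bounds on $S$. It also gives a mesh-independent $\lambda\ge1$ with $\nabla^2H\succeq M-\lambda N$ along the trajectories.

Let $\Phi$ have as its columns a Euclidean orthonormal basis of the eigenvectors of $M$ in $\im(N)$ with eigenvalues at most $2\lambda$. Then
\[
\nabla^2H+\lambda\Phi\Phi^T\succeq M-\lambda(N-\Phi\Phi^T)\succeq\tfrac12M .
\]
This is \eqref{eq:garding} with $Z=\sqrt\lambda\,J\Phi$. For the wave equation, $MJ\Phi=J\Phi$, and for the Schr\"odinger equation, $J^TMJ=M$. Hence $\beta\le2\lambda^2$ in both cases.

Finally, the eigenvalues of $-D_{\xi\xi}$ are at least $4j^2/\ell^2$, $1\le j\le n$, in the Dirichlet case, and at least $16j^2/\ell^2$, $-n/2<j\le n/2$, in the periodic case. Thus $\nu\le2+\ell\sqrt{2\lambda}$.
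\end{proof}

For these equations, it therefore suffices to add a fixed number of low Fourier modes to a POD basis. The number depends neither on the mesh nor on the desired accuracy.

\subsection{The proper symplectic decomposition problem}\label{ssec:psd}

We now compare Algorithm~\ref{alg:PODSR} with the exact solution of \eqref{eq:PSD}. In this subsection, $M=I$ and $h=0$.

\begin{theorem}\label{th:PSD}
There are absolute constants $\Lambda$, $C$ and $k_0$ with the following property. For every $n\ge3$, there is a system \eqref{eq:FOM} with a $\Lambda$-regular solution of period $T=2\pi$ along which $\nabla^2H\succeq\frac12I$, such that the following holds for $A=[x(2\pi j/s)]_{j=1}^s$ and every $s\ge8n$.
\begin{enumerate}
\item[\textup{(a)}] For $k=n-1$, problem \eqref{eq:PSD} has a minimizer, and the ROM of every minimizer has a maximal error of at least $2^{-n}$.
\item[\textup{(b)}] The same lower bound holds for every $X\in\Spkn$ with $k\le n-1$ and $X^TX=I$.
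\item[\textup{(c)}] For $k_0\le k\le n$, Algorithm~\textup{\ref{alg:PODSR}} with $\nu=0$ and $u_0=\Pi x_0$ gives a ROM with a maximal error of at most $Ck^24^{-k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The system.}
Define the exponents $(i_j,l_j)=(j,\,2n-1-j)$ for $j\le n-2$, and $(i_{n-1},l_{n-1})=(n,n)$. Let $w\in\R^{2n-2}$ collect the first $n-1$ canonical pairs, and let $w=\psi(\theta)$ be the closed curve
\[
q_j=2^{-i_j}\sin(2i_j\theta),\qquad p_j=2^{-l_j}\cos(2l_j\theta),\qquad j=1,\dots,n-1 .
\]
Each derivative of $\psi$ is bounded independently of $n$. Write the last pair as $z=(q_n,p_n)=|z|(\sin\theta,\cos\theta)$. Let $H$ be a smooth function that, for $|z|\ge1$, equals
\[
H=\tfrac12|z|^2+\tfrac12|w-\psi(\theta)|^2+\psi'(\theta)^TJ_{2n-2}\bigl(w-\psi(\theta)\bigr).
\]
At $w=\psi(\theta)$, we have $\nabla_wH=J_{2n-2}^T\psi'$ and $\partial_\theta H=-(\psi')^TJ_{2n-2}\psi'=0$. Hence $w=\psi(t)$, $z=R_0(\sin t,\cos t)$ is a solution for every $R_0\ge3$.

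The function $H-\frac12|x|^2$ is affine in $w$, with coefficients that depend only on $\theta$. Within unit distance of the solution, $w$ is bounded, and the derivatives of $\theta(z)$ of orders one to three are $O(1/R_0)$. There we thus have $\nabla^2H=I+O(1/R_0)$ and $\nabla^3H=O(1/R_0)$, uniformly in $n$. A sufficiently large absolute constant $R_0$ gives the asserted convexity and regularity.

The $i_j$ are distinct, the $l_j$ are distinct, and all frequencies are less than $s/2$. By discrete orthogonality, $AA^T=\frac s2\Sigma^2$, where $\Sigma$ is the diagonal matrix of the amplitudes $2^{-i_j}$, $2^{-l_j}$ and $R_0$.

\emph{Proof of} (a).
Let $k=n-1$. The matrix $Q=I-XX^+$ is a projector of rank two, and $\varOmega=QJ=J+XJ_{2k}^TX^T$ is skew-symmetric. With the diagonal matrix $D=J^T\Sigma J$, we get
\[
\frac2s\,f(X)=\|\varOmega D\|_F^2=\sum_{i,l}\frac{D_{ii}^2+D_{ll}^2}{2}\,\varOmega_{il}^2\ge\|D^{1/2}\varOmega D^{1/2}\|_F^2 .
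\]
Write $D^{1/2}\varOmega D^{1/2}=\lambda(ab^T-ba^T)$ with $\lambda>0$ and orthonormal $a,b$. Then $f(X)\ge s\lambda^2$. Moreover,
\[
2=\tr(Q)=\tr(\varOmega J^T)=2\lambda\,a^TD^{-1/2}JD^{-1/2}b .
\]
On each canonical plane, $D^{-1/2}JD^{-1/2}$ is $J_2$ divided by the geometric mean of the two amplitudes. The resulting factor is $2^n$ on the plane $n-1$, and it is $2^{n-1/2}$ or $1/R_0$ on the other planes. Hence $\lambda\ge2^{-n}$ and
\begin{equation}\label{eq:flower}
f(X)\ge s\,4^{-n}.
\end{equation}
Equality forces $a$ and $b$ to span the plane $n-1$. This plane is then $\im(Q)$, and $\im(X)$ is its symplectic complement $\{q_{n-1}=p_{n-1}=0\}$. Conversely, that subspace gives equality in \eqref{eq:flower}. Its distance from $x(t)$ is $2^{-n}$ for all $t$, which proves (a).

\emph{Proof of} (b).
A symplectic matrix with orthonormal columns can be extended to one with $2n-2$ columns. For the extended matrix, $XX^+$ is the orthogonal projector. By \eqref{eq:flower}, some snapshot has distance at least $2^{-n}$ from its image.

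\emph{Proof of} (c).
The exponents, in increasing order, are $1,\dots,n-2,n,n,n+1,\dots,2n-2$. A POD space of dimension $2k$ therefore contains the last canonical plane and all coordinate axes with exponent at most $2k-2$. For this space, the quantity \eqref{eq:eps} is at most a constant times
\[
\sum_{i\ge2k-1}i^22^{-i}=O(k^24^{-k}).
\]
The same is true for all sufficiently close symplectic subspaces. Theorem~\ref{th:main} applies to them with $\alpha=1/2$ and $\beta=0$.
\end{proof}

In this example, the POD--SR basis with $2n-2$ columns essentially squares the error of the optimal PSD basis. It matches the accuracy of that basis with only $n+O(\log n)$ columns. The next result shows the opposite failure of the cost function.

\begin{proposition}\label{prop:nomin}
Take the Hamiltonian \eqref{eq:saddle} and the solution from the proof of Theorem~\textup{\ref{th:sharp}}, with $r=\nu=2$ and $n\ge3$. Let $A$ consist of snapshots at two or more distinct times, and let $k=1$. Then the infimum in \eqref{eq:PSD} is zero and is not attained. The errors of all ROMs with $k=1$ are bounded away from zero.
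\end{proposition}

\begin{proof}
Let $e_j$ be the unit vectors of $\R^{2n}$. The snapshots span the isotropic plane with the basis $a_j=e_j+je_{n+j}$, $j=1,2$. This plane is not the image of a symplectic matrix, so $f>0$. For $\eta>0$, put
\[
y_1=a_1+\eta e_3+\eta^2e_{n+2},\qquad y_2=a_2+\eta e_{n+3}-\eta^2e_{n+1}.
\]
Direct computation gives $y_1^TJy_2=-\eta^2$ and $y_i^TJ(y_j-a_j)=0$ for $i,j\in\{1,2\}$. Hence $X=[y_1,\,-\eta^{-2}y_2]$ is symplectic and $XX^+a_j=y_j$. It follows that $f(X)=O(\eta^2)$ as $\eta\to0$. The last claim follows from Theorem~\ref{th:sharp}.
\end{proof}

\section{Conclusion}\label{sec:concl}

A symplectic reduced model can be accurate even when its symplectic projection is arbitrarily ill-conditioned. What matters is the definiteness of the Hessian in the directions in which the symplectic form degenerates. As a result, preserving the canonical structure costs at most $\nu$ dimensions beyond an unconstrained subspace, and in the worst case exactly $\nu$. A quasi-optimal basis is obtained from one singular value decomposition and one SR decomposition. Solving the PSD problem exactly does not give this guarantee.

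The results have some limits. The constant in Theorem~\ref{th:main} comes from Gronwall's lemma, so the estimates concern a fixed time interval. For particle systems, $\nu$ can be comparable to $n$, and then the augmented basis brings no gain over doubling. Finally, we have assumed that the reduced Hamiltonian is evaluated exactly, and we have not analyzed hyper-reduction.

\end{document}
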